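# LEARNING AT THE SPEED OF THE HONEST DEVICES

Claude

*Autonomous unpublished manuscript*

## Minimax Time of Resilient Distributed Learning with Heterogeneous Participants

## Abstract

Resilient distributed algorithms usually make all workers estimate the same derivatives, so additional devices do not shorten an iteration. We propose REFCD, an algorithm that divides the coordinates of the gradient among workers of arbitrary speeds and settles their disagreements with small juries. It tolerates any Byzantine minority, even one that owns almost all the computing power. For strongly convex losses, it reaches the optimal order of error at an accelerated rate, governed by the *sum* of the computation rates of all but the $f$ fastest workers. Data heterogeneity enters through one explicit function of the hardware and data profiles. In high dimension, and outside one low-noise regime, we prove lower bounds for all randomized algorithms that match up to logarithmic factors. This determines which computation power profiles can reach a given accuracy within a given time, a question left open with the HGO algorithm.

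## 1 Introduction

Personal devices differ in speed and in the data they hold, and some of them cannot be trusted. HGO [1] addresses these three issues in a model where worker $i$ computes $\lambda_i$ stochastic partial derivatives per time unit. Its main theorem, for a $\mu$-strongly convex loss on $\mathbb R^d$, gives a contraction factor $1-\frac bd\mu\gamma(1-\Delta B)$ and a residual error $\frac{d\Delta A}{2b\mu(1-\Delta B)}$. Here $\gamma$ is the learning rate, $b$ is the number of coordinates computed by every member of a quorum, $\Delta$ is a robustness coefficient, and $A,B$ measure bias and noise. The rate is not accelerated, it depends on the speed of a single device, and the residual error contains the sampling noise.

Later analyses obtained acceleration and removed the noise from the residual error [2, 3, 4]. They require a full gradient from every worker in every round. Optimal running times for unequal speeds are known without Byzantine workers [5, 6], for identical data and for arbitrarily different data.

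**Summary of Key Contributions:** Let $\Lambda$ be the total rate of all but the $f$ fastest workers, and $\kappa$ the condition number. Let $\beta$ be the largest share of the data held by $f$ workers, and $\delta$ the vector of bias bounds.

1. REFCD has residual error $O(\beta^2\|\delta\|^2/\mu)$, which is optimal. It needs only $n>2f$, and no condition such as $\Delta B<1$.
2. Suppose that $d$ is large and the variance per coordinate is at most $M$. Then REFCD reaches any error of order $\varepsilon$ above the residual in time, up to logarithms,
$$\mathcal T(\varepsilon)=\frac{d\sqrt\kappa}{\Lambda}+\frac{d\,(Md+\|\delta\|^2)}{\mu\varepsilon}\left(\frac1\Lambda+\max_{S:\ \pi(S)\ge\sqrt{\mu\varepsilon}/\|\delta\|}\frac{\pi(S)^2}{\lambda(S)}\right).\tag{1}$$
Here $\pi(S)$ and $\lambda(S)$ are the data share and total rate of a set $S$ of workers. For equal rates, the first term improves on [2, 3] by a factor of order $n$.
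3. Under the conditions of Theorem 3, no algorithm improves on (1).

Section 2 fixes the model and Section 3 describes REFCD. Section 4 states and discusses the guarantees, and Section 5 reviews earlier work. Complete proofs are in the appendix.

## 2 Preliminaries

### 2.1 Model setting

A reliable server coordinates $n$ workers. Worker $i$ has a data distribution $\mathcal D_i$ and a known share $\pi_i>0$, with $\sum_i\pi_i=1$. In [1], $\mathcal D_i$ is uniform on a local dataset and $\pi_i$ is proportional to its size.

An unknown set of at most $f<n/2$ workers, fixed before the run, is Byzantine. These workers may collude and observe everything except future random draws. With $\mathcal C$ the set of correct workers, the objective is
$$\mathcal L=\frac1{\pi(\mathcal C)}\sum_{i\in\mathcal C}\pi_i\mathcal L_i,\qquad \mathcal L_i(w)=\mathbb E_{x\sim\mathcal D_i}\,l(w,x).$$

An *evaluation* by a correct worker $i$ takes time $1/\lambda_i$. For a chosen pair $(w,j)$ and a fresh $x\sim\mathcal D_i$, it returns the unbiased estimate $\partial_jl(w,x)$ of $\partial_j\mathcal L_i(w)$. Algorithms access the data only through evaluations. Communication and server computation are not charged.

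### 2.2 Computational and data heterogeneity

The rates $\lambda_1\ge\dots\ge\lambda_n>0$ are known. For $\rho>0$, define
$$\Lambda=\sum_{i>f}\lambda_i,\qquad \beta=\max_{|S|\le f}\pi(S),\qquad \Phi(\rho)=\max_{S:\,\pi(S)\ge\rho}\frac{\pi(S)^2}{\lambda(S)},\qquad \Gamma=1+\Lambda\Phi(\rho),$$
with $\Phi(\rho)=0$ for $\rho>1$. The parameter $\rho$ is the share of the data that we allow to be misrepresented.

Order the workers by decreasing $\pi_i/\lambda_i$, and remove the longest prefix whose share is below $\rho$. Let $\mathcal K$ be the set of remaining workers, and $\pi_0=1-\pi(\mathcal K)<\rho$.

### 2.3 Assumptions

**Assumption 1** (Smoothness). *$\nabla\mathcal L$ is $L$-Lipschitz.*

**Assumption 2** (Strong convexity). *$\mathcal L$ is $\mu$-strongly convex, and its minimizer $w^*$ is within distance $R$ of the initial point $w_1$.* We write $\kappa=L/\mu$ and $\mathcal L^*=\mathcal L(w^*)$.

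**Assumption 3** (Bounded bias). *$|\partial_j\mathcal L_i(w)-\partial_j\mathcal L(w)|\le\delta_j$ for all $i\in\mathcal C$, $j$ and $w$.*

**Assumption 4** (Non-uniform variance). *A correct worker's evaluation at $(w,j)$ has variance at most $M+Q\,(\partial_j\mathcal L(w))^2$.*

These are the assumptions of [1], with known constants taken uniformly over workers and points. In particular, $\delta_j=\max_i\delta_{i,j}$. Remark 1 treats the coordinate-wise form of smoothness used there. The local losses need not be convex or have Lipschitz gradients.

We set $V=Md+(1+Q)\|\delta\|^2$. The letters $C,C_1$ denote large absolute constants, and $\tilde O$ hides powers of logarithms of the parameters.

## 3 The Algorithm and its Time Complexity

Let $v=\min\{n,3f+1\}$ and $\omega=\min\{f+1,\ v^2/(v-2f)^2\}$. Note that $\omega\le9$ when $n>3f$. Define
$$\tau=\max\Big\{\frac n\Lambda,\ \frac\omega{\lambda_v},\ \max_{i\in\mathcal K}\frac1{\lambda_i}\Big\}\le\frac{2\omega}{\lambda_n},\qquad b=\lceil\Lambda\tau\rceil,\qquad b_i=\min\{b,\lfloor2\lambda_i\tau\rfloor\}.$$

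An iteration at $w$ handles $b$ *slots*, and slot $s$ carries a coordinate $j=j_s$. Fix an integer $\iota>\log_2b$. For a level $\ell\ge0$, put
$$\theta_\ell=\frac{2^{-\ell/2}}{10\sqrt{1+Q}},\qquad r_\ell(y)=\delta_j+\theta_\ell\big(\sqrt M+\sqrt Q\,|y|\big).$$

A *level-$\ell$ job* on the slot returns the median of $8\iota$ means, each of $\lceil4/\theta_\ell^2\rceil$ evaluations at $(w,j)$. The server waits as long as a correct worker needs, and reads a missing answer as $0$. We write $\operatorname{clip}(X;c,r)$ for the point of $[c-r,c+r]$ nearest to $X$. The server makes all the random choices below.

The first procedure finds a rough but reliable value for every slot. One correct answer per slot is enough for it.

---
**Algorithm 1** CERTIFY, at level $\ell$

1. Worker $i$ runs jobs on $2\iota b_i$ independent uniform slots. An answer $X$ becomes the interval $[X-3r_\ell(X),\,X+3r_\ell(X)]$.
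2. Among the $v$ fastest workers, draw $\lfloor v/h\rfloor$ disjoint uniformly random *juries* of size $h=\min\{v,\lceil2\iota v^2/(v-2f)^2\rceil\}$.
3. A slot is *disputed* if its intervals have no common point. While such slots exist, repeat at most $\iota$ times:
   - Draw $f+2\iota$ independent uniform disputed slots, and spread them evenly over the juries.
   - For each drawn slot, all members of its jury run a job. The *verdict* is their median.
   - If one of a worker's intervals misses a verdict on its slot, delete all that worker's intervals.
4. For each slot $s$, return a common point $c_{s,\ell}$ of its remaining intervals. Return $0$ if there are no intervals or no common point.

---

Certified values may reflect only the fast workers' data, and may be steered by the adversary. The second procedure reduces this bias. It uses a top level $\ell_*$ and a virtual worker $0$, with share $\pi_0$ and $b_0=b$, whose answers are the certified values.

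---
**Algorithm 2** ESTIMATE$(w)$

1. Draw $j_1,\dots,j_b$ independently and uniformly from $[d]$. Run CERTIFY at level $0$.
2. Give each $i\in\mathcal K\cup\{0\}$ exactly $b_i$ *tickets*, each on an independent uniform slot. A ticket $u$ of worker $i$ has weight $p_u=\pi_ib/b_i$.
3. For $\ell=0,1,\dots$:
   - If $\ell\ge1$, run CERTIFY at level $\ell$.
   - The owner of each ticket $u$, on slot $s$, runs a level-$\ell$ job and answers $X_{u,\ell}$.
   - Set $X'_{u,\ell}=\operatorname{clip}(X_{u,\ell};\,c_{s,\ell},\,12r_\ell(c_{s,\ell}))$.
   - Set $Y_{u,0}=X'_{u,0}$, and for $\ell\ge1$ set $Y_{u,\ell}=\operatorname{clip}(X'_{u,\ell};\,Y_{u,\ell-1},\,20\cdot2^{-\ell/2}r_0(c_{s,0}))$.
   - If $\ell=\ell_*$, or if a fresh fair coin shows tails, set $J=\ell$ and leave the loop.
4. Return $G=\frac db\sum_s\hat g_se_{j_s}$, where
$$\hat g_s=c_{s,0}+\sum_{u\text{ on }s}p_u\Big(Y_{u,0}-c_{s,0}+\sum_{\ell=1}^J2^\ell(Y_{u,\ell}-Y_{u,\ell-1})\Big).$$

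---
**Algorithm 3** REFCD: **Ref**ereed **C**oordinate **D**escent

Given $a\in(0,1)$, set $\gamma=a/\sqrt{\mu L}$ and $z_1=w_1$. For $k=1,\dots,T$:

1. Set $y_k=(w_k+az_k)/(1+a)$ and $G_k=\text{ESTIMATE}(y_k)$.
2. Set $w_{k+1}=y_k-\gamma G_k$ and $z_{k+1}=(1-a)z_k+ay_k-\frac a\mu G_k$.

Return $w_1$ if the time budget runs out or $\|w_{T+1}-w_1\|>(1+\sqrt\kappa)R$. Otherwise return $w_{T+1}$.

---

**Proposition 1** (Time complexity). *Level $\ell$ of* ESTIMATE *takes time $O(\iota^3(1+Q)2^\ell\tau)$.*

*Proof.* A job has $m=O(\iota(1+Q)2^\ell)$ evaluations. Since $b_i\le2\lambda_i\tau$, the tickets and step 1 of CERTIFY take time $O(\iota m\tau)$. There are at least $\max\{1,v/(2h)\}$ juries, and $v>2f$. In each repetition a jury therefore receives at most $1+2\iota+\min\{f,h\}=O(\iota\omega)$ slots. Step 3 of CERTIFY takes time $O(\iota^2\omega m/\lambda_v)=O(\iota^2m\tau)$. □

## 4 Theoretical Guarantees

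### 4.1 Convergence analysis

Fix a call at $w$. Write $g=\nabla\mathcal L(w)$, $\sigma_j=\sqrt M+\sqrt Q|g_j|$ and $r_\ell=r_\ell(g_j)=\delta_j+\theta_\ell\sigma_j$. An answer of $i\in\mathcal C$ is *accurate* if it is within $\theta_\ell\sigma_j$ of $\partial_j\mathcal L_i(w)$. A certified value is *accurate* if it is within $5r_\ell$ of $g_j$.

We analyze an *ideal run*, in which inaccurate values of these two kinds are replaced by $\partial_j\mathcal L_i(w)$ and $g_j$, respectively. It agrees with the real run until the first replacement.

**Lemma 1.** *Under Assumptions 3 and 4, a call to* ESTIMATE *in the ideal run makes a replacement with probability at most $C\iota^2n^2b(\ell_*+1)e^{-\iota}$.*

Put $\bar M=Md/(1+Q)$, $\bar Q=Q/(1+Q)$, $\nu=1+d/b$ and $\bar\Gamma=\Gamma(\ell_*+1)(1+\ln^+(1/\rho))$.

**Lemma 2.** *Under Assumptions 3 and 4, in the ideal run and conditionally on the past,*
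$$\|\mathbb EG-g\|^2\le C_1\big[(\beta+\rho)^2\|\delta\|^2+2^{-\ell_*}(\bar M+\bar Q\|g\|^2)\big],\qquad \mathbb E\|G\|^2\le A+B\|g\|^2,$$
*where, from now on, $A=C_1\nu\bar\Gamma(\|\delta\|^2+\bar M)$ and $B=C_1\nu(1+\bar\Gamma\bar Q)$.*

The bias caused by noise thus decreases exponentially in $\ell_*$. The second moment and the expected time grow only linearly.

**Theorem 1** (Strongly convex). *Suppose that Assumptions 1–4 hold and $n>2f$. For all $\varepsilon,\rho>0$,* REFCD *with the parameters of Appendix A.3 returns $\hat w$ with*
$$\mathbb E[\mathcal L(\hat w)-\mathcal L^*]\le\varepsilon+C(\beta+\rho)^2\frac{\|\delta\|^2}\mu$$
*within the deterministic time budget*
$$\tilde O\left(\Big(\frac d\Lambda+\tau\Big)\Big[(1+\Gamma Q)\sqrt\kappa+\frac{\Gamma V}{\mu\varepsilon}\Big]\right).$$

*Proof.* (Sketch; see Appendix A.3.) The potential $\mathcal L(w_k)-\mathcal L^*+\frac\mu2\|z_k-w^*\|^2$ contracts at rate $a$, and half of this contraction absorbs the bias. Lemma 2 then gives $T=\tilde O(B\sqrt\kappa+A/(\mu\varepsilon))$. Proposition 1 converts iterations into time. □

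The same estimator applies without convexity.

**Theorem 2** (Non-convex). *Suppose that Assumptions 1, 3 and 4 hold, $\mathcal L(w_1)-\inf\mathcal L\le F_0$ and $0<\varepsilon\le LF_0$. With probability at least $3/4$, gradient descent with* ESTIMATE *returns $\hat w$ with $\|\nabla\mathcal L(\hat w)\|^2\le C(\varepsilon+(\beta+\rho)^2\|\delta\|^2)$, in time*
$$\tilde O\left(\Big(\frac d\Lambda+\tau\Big)\frac{LF_0}\varepsilon\Big[1+\Gamma Q+\frac{\Gamma V}\varepsilon\Big]\right).$$

To state optimality, fix $d$, $f$, the rates, the shares and the constants of Assumptions 1–4. Let $T^*(\varepsilon)$ be the infimum of the time budgets with which some randomized algorithm has expected excess loss at most $\varepsilon$ on every admissible instance.

**Theorem 3** (Minimax time). *Let $Q=0$, $\delta_j=\delta_0$ for all $j$, and $0<\varepsilon\le\mu R^2$. Set $\rho=\sqrt{\mu\varepsilon}/\|\delta\|$, read as $\infty$ if $\delta_0=0$, and let $\mathcal T$ be as in (1).*

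*(a) If $\rho\le\beta$, then $T^*(\varepsilon/C)=\infty$.*

*(b) If $\rho>\beta$ and $d\ge\Lambda\tau$, then $T^*(C\varepsilon)=\tilde O(\mathcal T(\varepsilon))$.*

*(c) Suppose that $\rho>\beta$, and that $M\ge\delta_0^2$ or $\rho>\min\{1,8\|\pi\|_2\}$. If $d\ge\kappa^C$, then $T^*(\varepsilon/C)\ge\mathcal T(\varepsilon)/C$. In every dimension, this holds with $\sqrt\kappa$ replaced by $1$.*

For equal shares and $f\ge8\sqrt n$, the second hypothesis of (c) follows from the first.

**Remark 1.** Apart from logarithms, smoothness is used only along $G_k$, which has at most $b$ nonzero entries. Suppose that $\partial_j\mathcal L$ is $L_j$-Lipschitz, as in [1]. By Cauchy–Schwarz, $L$ can then be replaced by $\min\{L,\sqrt b\max_jL_j\}$ in the step sizes and the time bounds.

### 4.2 Discussing the trade-offs

#### 4.2.1 Convergence properties vs time complexity

Take equal shares, equal rates $\lambda$, $Q=0$, $1\le f<n/3$ and $d\ge18n$. Up to constants and logarithms, the guarantees compare as follows. Here $L_{\mathcal B}$ is the sum of the $L_j$ over a block of HGO.

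| | Residual error | Optimization time | Statistical time |
|---|---|---|---|
| HGO [1] | contains the noise, grows with $d/b$ | $\dfrac{dL_{\mathcal B}}{\lambda\mu}$ | noise remains for a fixed batch size |
| Accelerated robust methods [2, 3] | $\dfrac fn\dfrac{\lVert\delta\rVert^2}\mu$ | $\dfrac{d\sqrt\kappa}\lambda$ | at least $\dfrac fn\dfrac{Md^2}{\lambda\mu\varepsilon}$ in [2] |
| REFCD | $\dfrac{f^2}{n^2}\dfrac{\lVert\delta\rVert^2}\mu$ | $\dfrac{d\sqrt\kappa}{n\lambda}$ | $\dfrac1n\dfrac{Md^2+d\lVert\delta\rVert^2}{\lambda\mu\varepsilon}$ |

The methods [2, 3] need only a mean-square heterogeneity bound, for which their residual error is optimal. Our smaller residual error relies on the stronger Assumption 3. At the accuracies in their row, our extra term in $\|\delta\|^2$ is at most $d/(f\lambda)$.

#### 4.2.2 Data heterogeneity vs hardware profile

Under the hypotheses of Theorem 3, and up to its constant and logarithmic factors, error $\varepsilon$ is reachable in time $t$ exactly when three conditions hold:

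- No $f$ workers hold a share $\rho=\sqrt{\mu\varepsilon}/\|\delta\|$ of the data.
- The network satisfies $\Lambda t\ge d\sqrt\kappa+dV/(\mu\varepsilon)$.
- Every coalition $S$ with $\pi(S)\ge\rho$ satisfies $\lambda(S)\,t\ge\pi(S)^2\,dV/(\mu\varepsilon)$.

A group of weak devices with share $p$ therefore gets its own constraint only when $\varepsilon\le p^2\|\delta\|^2/\mu$.

#### 4.2.3 Byzantine tolerance vs hardware heterogeneity

The number $f$ enters (1) only through $\Lambda$, and the faulty workers in the proof of Theorem 3(c) are merely silent. In this regime, arbitrary attacks cost no more time than the crash of the $f$ fastest devices, up to logarithms.

## 5 Related Work

The model and the question come from [1]. Tight residual errors under mean-square heterogeneity appear in [7, 4], and accelerated robust methods in [2, 3]. For identical data, filtering by history reduces the factor $f/n$ in the noise term to $1/n+(f/n)^2$ [8]. Partial participation [9] reduces total work, but each selected worker still computes a full gradient.

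Without faults, the optimal statistical time scales with $1/\sum_i\lambda_i$ for identical data and with $n^{-2}\sum_i1/\lambda_i$ for arbitrary data [5]. Tyurin [6] shows that similarity of the losses does not avoid the second scaling when $\varepsilon$ is small. The function $\Phi$ describes the transition between these two cases.

Several of our tools are borrowed.

- Exposing liars with a few additional checks comes from reactive redundancy [10] and interactive gradient coding [11]. Random voting groups appear in DETOX [12]. These schemes replicate data so that correct answers agree exactly, which is not the case here.
- The halving step of Lemma 1 is the Occam argument [13].
- ESTIMATE combines centered clipping [14] with the coupled-sum estimator [15]. Multilevel estimation was applied to Byzantine learning in [16].
- The outer loop is Nesterov's method under a growth condition [17]. Its tolerance to bias has the same order as in [3].

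For the term $d\sqrt\kappa$, lower bounds appear in [18] for span-restricted coordinate methods and in [19] for full-gradient queries. Lemma 4 proves the form we need. It is included for completeness and is not claimed as a contribution.

## 6 Conclusion

Untrusted devices with different data can pool their computation rates, and in high dimension the resulting time is optimal up to logarithms. We have not optimized constants or logarithms, and we report no experiments.

Optimality remains open for the terms involving $Q$ and in low dimension. It is also open when $M<\delta_0^2$ and $\rho\le\min\{1,8\|\pi\|_2\}$ hold together. Communication costs, and the benefit of exhausting a small local dataset, are outside our model.

## References

[1] Anonymous. Democratizing machine learning: Resilient distributed learning with heterogeneous participants. Manuscript, 2021.

[2] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.

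[3] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.

[4] B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179.

[5] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[6] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483.

[7] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. NeurIPS, 2023.

[8] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.

[9] G. Malinovsky, P. Richtárik, S. Horváth, E. Gorbunov. Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences. arXiv:2311.14127.

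[10] N. Gupta, N. Vaidya. Randomized reactive redundancy for Byzantine fault-tolerance in parallelized learning. arXiv:1912.09528.

[11] C. Hofmeister, L. Maßny, E. Yaakobi, R. Bitar. Byzantine-resilient gradient coding through local gradient computations. arXiv:2401.02380.

[12] S. Rajput, H. Wang, Z. Charles, D. Papailiopoulos. DETOX: A redundancy-based framework for faster and more robust gradient aggregation. NeurIPS, 2019.

[13] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

[14] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

[15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[16] R. Dorfman, N. Yehya, K. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. arXiv:2402.02951.

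[17] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

[18] Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.

[19] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386.

[20] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## A Proof of theoretical results

### A.1 Proof of Lemma 1

By Chebyshev's inequality, each mean in a correct job is within $\theta_\ell\sigma_j$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the job is inaccurate with probability at most $e^{-\iota}$. A level contains $O(\iota^2n^2b)$ jobs. It remains to analyze CERTIFY when all correct answers are accurate, and hence within $r_\ell$ of $g_j$.

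**A) Correct intervals.** The function $r_\ell(\cdot)$ is $\frac1{10}$-Lipschitz, so a correct answer $X$ has $0.9r_\ell\le r_\ell(X)\le1.1r_\ell$. Its interval contains $[g_j-r_\ell,g_j+r_\ell]$ and lies in $[g_j-5r_\ell,g_j+5r_\ell]$.

**B) Coverage.** We have $\sum_{i\in\mathcal C}b_i\ge\min\{b,2\Lambda\tau-n\}\ge b/2$. A given slot therefore has no correct interval with probability at most $(1-1/b)^{\iota b}\le e^{-\iota}$.

**C) Juries.** If $h=v$, the jury has a strict correct majority. Otherwise, Hoeffding's inequality for sampling without replacement shows that a jury lacks one with probability at most $\exp(-h(v-2f)^2/(2v^2))\le e^{-\iota}$. If all juries have one, every verdict is within $r_\ell$ of $g_j$. By A), no correct interval is then deleted.

**D) Disputes.** Let $D$ be the set of disputed slots before a repetition. For a set $F$ of Byzantine workers, let $D_F\subseteq D$ be the slots that would remain disputed if the intervals of $F$ were deleted. These sets are fixed before the draw, and there are at most $2^f$ of them. Except with probability $2^f2^{-f-2\iota}\le e^{-\iota}$, the draw meets every $D_F$ with $|D_F|>|D|/2$.

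After the repetition no drawn slot is disputed, because its remaining intervals contain the verdict. The set $F$ actually deleted thus satisfies $|D_F|\le|D|/2$, however the adversary influenced the verdicts. After $\iota>\log_2b$ repetitions, no dispute remains.

Outside these failure events, each returned value lies in a correct interval and is accurate by A). A union bound over slots, juries, repetitions and levels concludes the proof. □

### A.2 Proof of Lemma 2

Condition on everything up to the end of step 1 of ESTIMATE. Fix a slot $s$, with coordinate $j$.

**A) Clipping.** Certified values are accurate, so $r_\ell/2\le r_\ell(c_{s,\ell})\le3r_\ell/2$. The first clipping radius lies in $[6r_\ell,18r_\ell]$. The second lies between $10\cdot2^{-\ell/2}r_0$ and $30\cdot2^{-\ell/2}r_0$.

For a correct owner, $|X_{u,\ell}-c_{s,\ell}|\le6r_\ell$ and
$$|X_{u,\ell}-X_{u,\ell-1}|\le(\theta_\ell+\theta_{\ell-1})\sigma_j\le3\cdot2^{-\ell/2}r_0.$$
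By induction, $Y_{u,\ell}=X_{u,\ell}$.

For any owner, $|X'_{u,\ell}-g_j|\le23r_\ell$. We claim that also
$$|Y_{u,\ell}-g_j|\le23r_\ell.\tag{2}$$
This holds for $\ell=0$. If it holds for $\ell-1$, the distance from $Y_{u,\ell-1}$ to $[g_j-23r_\ell,g_j+23r_\ell]$ is at most
$$23(r_{\ell-1}-r_\ell)=23(\sqrt2-1)2^{-\ell/2}\theta_0\sigma_j\le10\cdot2^{-\ell/2}r_0.$$
The second clipping moves toward $X'_{u,\ell}$, a point of this interval. It either reaches that point or moves at least this distance without passing it. This proves (2).

**B) Bias.** Define $Y_{u,\ell}$ for all $\ell\le\ell_*$ as its value when every coin of this call shows heads and all other randomness is unchanged. These variables are independent of the coins. Each coin is tossed after its level is complete, so they equal the actual values for $\ell\le J$.

Let $W_s$ be the total weight of the tickets on $s$. Worker $i$ contributes $\pi_i$ in expectation, so $\mathbb EW_s=1$. Since $\mathbb P(J\ge\ell)=2^{-\ell}$, the sum over levels telescopes in expectation:
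$$\mathbb E\hat g_s-g_j=\mathbb E\sum_{u\text{ on }s}p_u(Y_{u,\ell_*}-g_j).$$

A worker $i\in\mathcal C\cap\mathcal K$ contributes $\pi_i(\partial_j\mathcal L_i(w)-g_j)$, up to an error $\pi_i\theta_{\ell_*}\sigma_j$. These main terms sum to zero over $\mathcal C$. Their sum over $\mathcal C\cap\mathcal K$ is therefore at most $\pi_0\delta_j$ in absolute value. The other owners have total share at most $\beta+\pi_0$ and obey (2). Hence
$$|\mathbb E\hat g_s-g_j|\le24(\beta+\rho)\delta_j+23\theta_{\ell_*}\sigma_j.$$
Each slot carries coordinate $j$ with probability $1/d$. After removing the conditioning, the same bound thus holds for $|\mathbb EG_j-g_j|$. Squaring and summing over $j$ gives the first claim.

**C) Weights.** For $i\in\mathcal K$ we have $\lambda_i\tau\ge1$, so $b/b_i\le1+2\Lambda/\lambda_i$. The tickets are independent, which gives
$$\mathbb EW_s^2\le1+\sum_{i\in\mathcal K\cup\{0\}}\frac{\pi_i^2b}{b_i}\le2+2\Lambda\sum_{i\in\mathcal K}\frac{\pi_i^2}{\lambda_i}.$$

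In the order of Section 2.2, let $P_i\ge\rho$ be the share of the prefix ending at $i\in\mathcal K$. This prefix has total rate at most $P_i\lambda_i/\pi_i$, so $\Phi(\rho)\ge P_i\pi_i/\lambda_i$. Therefore
$$\sum_{i\in\mathcal K}\frac{\pi_i^2}{\lambda_i}\le\Phi(\rho)\sum_{i\in\mathcal K}\frac{\pi_i}{P_i}\le\Phi(\rho)\big(1+\ln^+(1/\rho)\big).$$
The last step bounds the first term by $1$ and each later term by $\ln(P_i/(P_i-\pi_i))$.

**D) Second moment.** The radii in A) give $|\hat g_s-g_j|\le5r_0+CW_s2^{J/2}r_0$. The variable $J$ is independent of $W_s$, and $\mathbb E2^J\le\ell_*+1$. Hence
$$\mathbb E\hat g_s^2\le H_j:=2g_j^2+C\bar\Gamma(\delta_j+\theta_0\sigma_j)^2.$$
Now remove the conditioning. The number $N_j$ of slots carrying $j$ satisfies $\mathbb EN_j^2\le b/d+b^2/d^2$. By Cauchy–Schwarz,
$$\mathbb E\|G\|^2\le\frac{d^2}{b^2}\sum_j\mathbb E[N_j^2]\,H_j\le\nu\sum_jH_j,$$
which is the second claim. □

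### A.3 Proof of Theorem 1

We first analyze the outer loop.

**Lemma 3.** *Suppose that at each step, conditionally on the past and with $g=\nabla\mathcal L(y_k)$,*
$$\|\mathbb EG_k-g\|^2\le\zeta^2+\frac{\|g\|^2}{8\sqrt\kappa},\qquad\mathbb E\|G_k\|^2\le A+B\|g\|^2,$$
*where $B\ge1$. If $a\le1/(6B\sqrt\kappa)$, then*
$$\mathbb E[\mathcal L(w_{T+1})-\mathcal L^*]\le(1-a/2)^TLR^2+\frac{4\zeta^2+3aA}\mu.$$

*Proof.* Let $\Psi=\mathcal L(w)-\mathcal L^*+\frac\mu2\|z-w^*\|^2$. We drop the index $k$ and mark the next iterate by a prime. Put $e=\mathbb EG-g$ and $u=(1-a)z+ay-w^*$. Smoothness and the update of $z$ give
$$\mathbb E\mathcal L(w')\le\mathcal L(y)-\frac\gamma2\|g\|^2+\frac\gamma2\|e\|^2+\frac{L\gamma^2}2\mathbb E\|G\|^2,\tag{3}$$
$$\frac\mu2\mathbb E\|z'-w^*\|^2=\frac\mu2\|u\|^2-a\langle g+e,u\rangle+\frac{a^2}{2\mu}\mathbb E\|G\|^2.$$

By convexity, $\|u\|^2\le(1-a)\|z-w^*\|^2+a\|y-w^*\|^2$. Since $a(z-y)=y-w$, we have $au=a(y-w^*)+(1-a)(y-w)$. Assumption 2 then yields
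$$-a\langle g,u\rangle\le a\Big(\mathcal L^*-\mathcal L(y)-\frac\mu2\|y-w^*\|^2\Big)+(1-a)\big(\mathcal L(w)-\mathcal L(y)\big).$$
Since $u=\mathbb E[z'-w^*]+\frac a\mu\mathbb EG$, Young's inequality gives
$$-a\langle e,u\rangle\le\frac a\mu\|e\|^2+\frac a2\mathbb E\Psi'+\frac{a^2}{2\mu}\big(\|e\|^2+\mathbb E\|G\|^2\big).$$

Add these relations, using $L\gamma^2=a^2/\mu$ and $\gamma\le a/\mu$:
$$\Big(1-\frac a2\Big)\mathbb E\Psi'\le(1-a)\Psi-\frac\gamma2\|g\|^2+\frac{2a}\mu\|e\|^2+\frac{3a^2}{2\mu}\mathbb E\|G\|^2.$$
By hypothesis, the part of each of the last two terms that depends on $g$ is at most $\frac\gamma4\|g\|^2$. Thus
$$\Big(1-\frac a2\Big)\mathbb E\Psi'\le(1-a)\Psi+\frac a2\cdot\frac{4\zeta^2+3aA}\mu.$$
Iterating, with $\frac{1-a}{1-a/2}\le1-\frac a2$ and $\Psi_1\le LR^2$, proves the lemma. □

**Parameters.** We may assume $\varepsilon\le LR^2$, since otherwise $w_1$ suffices. Let $\ell_*\ge0$ be the least integer with $2^{\ell_*}\ge C_1\max\{16\bar M/(\mu\varepsilon),\,8\bar Q\sqrt\kappa\}$. Set
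$$a=\min\Big\{\frac1{6B\sqrt\kappa},\frac{\mu\varepsilon}{12A}\Big\},\qquad T=\Big\lceil\frac2a\ln\frac{4LR^2}\varepsilon\Big\rceil,\qquad\xi=\frac\varepsilon{40\kappa LR^2},$$
and $\iota=\lceil C\ln(Tnb(\ell_*+1)/\xi)\rceil$. By Lemma 1, the real and ideal runs differ with probability at most $\xi$.

**Time.** The variables $2^{J_k}$ are independent, at most $2^{\ell_*}$, and have mean at most $\ell_*+1$. The exponential Markov inequality, with $e^x\le1+2x$ on $[0,1]$, gives
$$\sum_k2^{J_k}\le2T(\ell_*+1)+2^{\ell_*}\ln(1/\xi)$$
except with probability $\xi$. Also $2^{\ell_*}=O(T)$. By Proposition 1, a budget of $\tilde O((1+Q)\tau T)$ therefore runs out with probability at most $\xi$. Substituting $A$ and $B$, and using $\nu\tau\le\tau+d/\Lambda$, gives the stated budget.

**Error.** By Lemma 2, Lemma 3 applies with $\zeta^2=C_1(\beta+\rho)^2\|\delta\|^2+\mu\varepsilon/16$. The ideal run without a deadline thus has expected excess loss at most $\frac34\varepsilon+4C_1(\beta+\rho)^2\|\delta\|^2/\mu$.

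A point rejected by the final distance test is farther than $\sqrt\kappa R$ from $w^*$. Its excess loss exceeds $LR^2/2$, so replacing it by $w_1$ only helps. Every output has excess loss at most $\frac L2(2+\sqrt\kappa)^2R^2\le5\kappa LR^2$. The two failure events together add at most $10\xi\kappa LR^2=\varepsilon/4$. □

### A.4 Proof of Theorem 2

Let $\ell_*\ge0$ be the least integer with $2^{\ell_*}\ge C_1\max\{\bar M/\varepsilon,4\bar Q\}$. Set $\gamma=\min\{1/(4LB),\varepsilon/(LA)\}$ and $T=\lceil F_0/(\gamma\varepsilon)\rceil$. Iterate $w_{k+1}=w_k-\gamma\,\text{ESTIMATE}(w_k)$, and return $w_k$ for a uniform $k\in[T]$.

Put $\zeta^2=C_1(\beta+\rho)^2\|\delta\|^2+\varepsilon$. In the ideal run, (3) and Lemma 2 give
$$\mathbb E\mathcal L(w_{k+1})\le\mathbb E\mathcal L(w_k)-\frac\gamma4\mathbb E\|\nabla\mathcal L(w_k)\|^2+\frac\gamma2(\zeta^2+\varepsilon).$$
Summing over $k$ yields $\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le6\varepsilon+2\zeta^2$.

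Again $2^{\ell_*}=O(T)$, because $\varepsilon\le LF_0$. Choose $\iota$ and the budget $\tilde O((1+Q)\tau T)$ as in A.3, with $\xi=1/16$. Markov's inequality with failure probability $1/8$ concludes the proof. □

### A.5 Proof of Theorem 3

Part (b) is Theorem 1 with parameter $\min\{\rho,2\}$. For the lower bounds take $w_1=0$ and, except in Lemma 4,
$$l(w,x)=\frac\mu2\|w\|^2-\langle x,w\rangle.$$

**Part (a).** Take $S$ with $|S|\le f$ and $\pi(S)=\beta$. Its workers hold the single point $(\rho/\beta)\delta_0\mathbf 1$, and the others hold $0$. If all workers are correct, then $w^*=\rho\delta_0\mathbf 1/\mu$. If the workers of $S$ are Byzantine and behave identically, then $w^*=0$.

Both instances are admissible, and they are indistinguishable. Their minimizers are at squared distance $\varepsilon/\mu$, so the expected excess loss is at least $\varepsilon/8$ on one of them.

**Part (c).** Let $\eta=\frac14\sqrt{\mu\varepsilon/d}$, and draw $\sigma$ uniformly from $\{\pm1\}^d$. Each family below has $\mu w^*=\eta\sigma+Z$, with $\mathbb E[Z\mid\sigma]=0$ and $\mathbb E\|Z\|^2\le d\eta^2/16$. It is admissible unless $\|w^*\|>R$, which has probability at most $17/256$ by Markov's inequality.

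The signs of $\hat w$ differ from $\sigma$ in at most $\|\mu\hat w-\eta\sigma\|^2/\eta^2$ coordinates. For an algorithm with excess loss $\varepsilon/C$, the expected fraction of wrong signs is therefore at most
$$\frac{17}{256}+\frac18+\frac{64}C<\frac14.\tag{4}$$

Let $P_{h,s}$ have independent coordinates in $\{\pm\sqrt{s+h^2}\}$, with means $h\sigma_j$ and variance $s>0$. Flipping $\sigma_j$ changes the law of coordinate $j$ by a $\chi^2$ divergence of $4h^2/s$, which also bounds the KL divergence.

Suppose that only a set $S$ of workers draws from $P_{h,s}$, and that the others carry no information on $\sigma$. By time $t$, the set $S$ makes at most $\lambda(S)t$ evaluations. Consider the KL divergence between the transcripts under $\sigma$ and under its $j$-th flip. By the chain rule, its average over $(\sigma,j)$ is at most $4h^2\lambda(S)t/(sd)$. If this is at most $1/2$, Pinsker's inequality bounds the average total variation by $1/2$. The expected fraction of wrong signs is then at least $1/4$ (Assouad's argument). So (4) forces
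$$t\ge\frac{sd}{8h^2\lambda(S)}.\tag{5}$$

We use four families. The second and third are needed only if $M>0$.

1. The $f$ fastest workers are Byzantine and silent, and the others hold the point $\eta\sigma$. An unqueried sign is wrong with probability $1/2$, so (4) gives $t\ge d/(2\Lambda)$.
2. The $f$ fastest are Byzantine and silent, and the others have distribution $P_{\eta,M}$. Then (5) gives $t\ge2Md^2/(\mu\varepsilon\Lambda)$.
3. Let $\rho\le1$, let $S$ attain $\Phi(\rho)$, and put $h=\eta/\pi(S)\le\delta_0/4$. All workers are correct. Those of $S$ have distribution $P_{h,M}$, and the others hold $0$. Then (5) gives $t\ge2Md^2\Phi(\rho)/(\mu\varepsilon)$.
4. Suppose in addition that $\rho>8\|\pi\|_2$. Each worker of $S$ now holds a single point, drawn independently from $P_{h,s}$ with $s=\delta_0^2/4-h^2\ge3\delta_0^2/16$. All data lie in $[-\delta_0/2,\delta_0/2]^d$, so Assumption 3 holds. Also $\mathbb E\|Z\|^2\le d\|\pi\|_2^2\delta_0^2/4\le d\eta^2/16$. Repeated queries reveal nothing new, so (5) still applies and gives $t\ge\frac38d\|\delta\|^2\Phi(\rho)/(\mu\varepsilon)$.

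If $M\ge\delta_0^2$, families 2 and 3 give the whole second term of (1), up to a constant. Otherwise, families 2–4 give all of it except $d/(\rho^2\Lambda)$. If $\rho>1/2$, family 1 covers this remainder. If $\beta<\rho\le1/2$, the set $\{f+1,\dots,n\}$ has share at least $1/2$. Then $1/\Lambda\le4\Phi(\rho)$, and family 4 covers it.

Family 1 also gives the first term of (1) when $\kappa$ is bounded by a constant. For large $\kappa$, silence the $f$ fastest workers and give all others the same noiseless loss. At most $\Lambda t$ partial derivatives are computed, so the next lemma completes the proof. □

### A.6 An auxiliary bound for partial derivatives

**Lemma 4.** *Let $\kappa$ exceed a large absolute constant, and let $d\ge\kappa^C$. An algorithm with expected excess loss at most $\mu R^2/C$ on all quadratics satisfying Assumptions 1 and 2 needs a budget of $d\sqrt\kappa/C$ exact partial derivatives.*

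*Proof.* Put $\alpha=5/\kappa$, and let $O_*$ hide fixed powers of $1/\alpha$. Let $W=\sqrt{2/d}\sum_k\xi_kE_k$, where $(E_k)$ is a Frobenius-orthonormal basis of the symmetric matrices and the $\xi_k$ are independent standard Gaussians. We use three standard facts:

- $\mathbb P(\|W\|>2+\alpha)\le2e^{-d\alpha^2/4}$ [20, Theorem II.11].
- $\sum_kE_kYE_k=\frac12(Y^\top+(\operatorname{tr}Y)I)$ for every matrix $Y$.
- The Gaussian Poincaré inequality, $\operatorname{Var}\varphi(\xi)\le\mathbb E\|\nabla\varphi(\xi)\|^2$.

Define $H=(2+2\alpha)I-W$, $z=2+2\alpha+\mathrm i\alpha$, $Z=(zI-W)^{-1}$ and $x=Ze_1$. Then $\|Z\|\le1/\alpha$, and the derivative of $Z$ in direction $U$ is $ZUZ$.

**A) The instance.** By orthogonal invariance, $\mathbb EZ=mI$ for a scalar $m$. Gaussian integration by parts gives $\mathbb E[WZ]=\frac1d\mathbb E[(\operatorname{tr}Z)Z+Z^2]$. Taking traces in $(zI-W)Z=I$ and applying Poincaré yields $m^2-zm+1=O_*(1/d)$.

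Let $N^2=\mathbb E\|x\|^2$. Since $\operatorname{Im}m=-\alpha N^2<0$, the relevant root is $m=1-\sqrt{(2+\mathrm i)\alpha}+O(\alpha)$. For small $\alpha$ it follows that $|m|\le1$ and $N^2\ge1/(3\sqrt\alpha)$.

Poincaré also gives $\operatorname{Var}\|x\|=O_*(1/d)$. The event
$$\mathcal E=\{\|W\|\le2+\alpha,\ N/2\le\|x\|\le2N\}$$
thus has probability at least $0.9$. On $\mathcal E$ we have $\alpha I\preceq H\preceq5I$. Diagonalizing $H$ shows that $x^\circ=H^{-1}e_1$ satisfies $\operatorname{Re}\langle x^\circ,x\rangle=\|x\|^2$ and $\|x^\circ\|\le\sqrt2\|x\|$. Hence
$$\mathcal L(w)=\frac L5\Big(\frac12w^\top Hw-\frac R{3N}e_1^\top w\Big)$$
is admissible on $\mathcal E$, with minimizer $Rx^\circ/(3N)$.

Let $y=3N\hat w/R$, and let $\bar y=y/\|y\|$, or $0$ if $y=0$. By Markov's inequality, with probability at least $1/2$ both $\mathcal E$ and $\|y-x^\circ\|\le N/4$ hold. In that case $|\langle y,x\rangle|\ge\|x\|^2/2$ and $\|y\|\le2\|x\|$. Therefore
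$$\mathbb E|\langle\bar y,x\rangle|^2\ge N^2/128.\tag{6}$$

**B) The queries.** Suppose that the budget is $q\le d/\sqrt\alpha$, since otherwise we are done. Fix the algorithm's random seed. A query reveals one linear measurement of $W$. By Gram–Schmidt and padding, we may assume that the algorithm observes $\langle U_k,W\rangle$ for $k\le q$, where the $U_k$ are orthonormal symmetric matrices determined by earlier answers.

Given $k$ answers, the component of $W$ orthogonal to $U_1,\dots,U_k$ keeps its Gaussian law. Let $\mathbb E_k$ be the corresponding conditional expectation. Put $Z_k=\mathbb E_kZ$, $x_k=Z_ke_1$ and $h_k=\mathbb E\|x_k\|^2$.

For unit vectors $u,u'$ determined by the first $k$ answers, conditional Poincaré gives
$$\mathbb E_k|u^*(Z-Z_k)u'|^2=O_*(1/d).\tag{7}$$
Poincaré in the $k$-th answer alone gives
$$\mathbb E\|Z_k-Z_{k-1}\|_F^2=O_*(1/d),\qquad h_k-h_{k-1}\le\frac2d\,\mathbb E\big\|\mathbb E_k[ZU_kZ]e_1\big\|^2.\tag{8}$$

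**C) The main part of an increment.** With $Y_k=Z_k-mI$,
$$\mathbb E_k[ZU_kZ]e_1=mU_kx_k+Y_kU_kx_k+\mathbb E_k[(Z-Z_k)U_k(Z-Z_k)]e_1.$$
The nuclear norm of $U_k$ is at most $\sqrt d$. Diagonalizing $U_k$ and using (7) shows that the last term has norm $O_*(d^{-1/2})$.

For the middle term, split $[q]$ into $O_*(\sqrt d)$ intervals of length at most $\lceil\sqrt d\rceil$. In an interval starting just after index $s$,
$$\|Y_kU_kx_k\|\le\|Y_sU_kx_s\|+\frac3\alpha\|Z_k-Z_s\|_F.$$
Bessel's inequality, applied to each row of $Y_s$, gives $\sum_k\|Y_sU_kx_s\|^2\le\|Y_s\|_F^2\|x_s\|^2$. By (8) and the orthogonality of martingale increments, $\mathbb E\|Y_s\|_F^2=O_*(1)$ and $\mathbb E\|Z_k-Z_s\|_F^2=O_*(d^{-1/2})$. Thus $\sum_{k\le q}\mathbb E\|Y_kU_kx_k\|^2=O_*(\sqrt d)$.

Insert these bounds in (8), using $|m|\le1$ and Cauchy–Schwarz for the cross terms. For all $s\le t\le q$,
$$h_t-h_s\le\frac2d\sum_{s<k\le t}\mathbb E\|U_kx_k\|^2+O_*(d^{-1/4}).\tag{9}$$

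**D) Linear growth.** Let $S_t=\frac2d\sum_{k\le t}U_k^2$. Completing $(U_k)$ to a basis shows that $S_t\preceq(1+\frac1d)I$. Conditional Jensen gives $\mathbb E\|U_kx_k\|^2\le\mathbb E\|U_kx_t\|^2$ for $k\le t$. Since $h_0\le1$, inequality (9) with $s=0$ implies
$$\mathbb E\,x_t^*\big((1+\tfrac1d)I-S_t\big)x_t\le2\qquad\text{for all }t\le q.$$

Now let $t-s\le d/8$. We have $\|U_kx_k\|^2\le2\|U_kx_s\|^2+2\|x_k-x_s\|^2$ and $S_t-S_s\preceq(1+\frac1d)I-S_s$. Also $\mathbb E\|x_k-x_s\|^2\le h_t-h_s$ for $s<k\le t$. So (9) gives
$$h_t-h_s\le4+\tfrac12(h_t-h_s)+1,$$
that is, $h_t-h_s\le10$. Consequently $h_q\le11+160q/d$.

By (7), $\mathbb E|\langle\bar y,x\rangle|^2\le h_q+1$ for every seed. Comparing with (6),
$$12+\frac{160q}d\ge\frac1{384\sqrt\alpha}.$$
For large $\kappa$, this gives $q\ge d\sqrt\kappa/C$. □
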